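# How Many Regions Does Self-Triggered Control Need? Tight Small-Threshold Bounds for Perturbed Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based self-triggered control (STC) emulates event-triggered control (ETC) with $q$ predefined inter-sampling times. We determine how far such schemes can be improved for stabilized linear plants of order $n$ that start at rest and are subject to additive disturbances in a compact convex set containing the origin. The emulated rule is Lebesgue sampling, and we compare worst-case average sampling rates as its threshold tends to zero. With exact isochronous manifolds, the STC rate is at most $3$ times the ETC rate, and $3$ is optimal. With $q$ regions, the best achievable ratio for the worst plant is of exact order $n^{1/(1+p+\dots+p^{q-1})}$ when the disturbance set is a product of $\ell_p$-balls, $1\le p\le2$. For a bounded ratio, $\log_2\ln n+O(1)$ regions are thus necessary and sufficient under boxes and ellipsoids, and $\Theta(\ln n)$ under general convex sets. The lower bounds allow arbitrary regions, times and memory. Concentric ellipsoidal shells attain the upper bounds.

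## 1 Introduction

Aperiodic sampling saves communication in networked control loops. In Event-Triggered Control (ETC), a sensor watches the state and transmits when a triggering condition is met. In Self-Triggered Control (STC), the state is not watched between samples, so the controller must predict the earliest time at which the condition could be met. Under disturbances, the prediction has to cover every admissible signal, including those that never occur.

Region-based STC makes this prediction cheap. It divides the state space into $q$ regions and assigns one inter-sampling time to each. The idea was introduced for linear systems in [3] and developed for nonlinear ones in [2], using the isochronous manifolds of [4]. Delimpaltadakis and Mazo [1] extended it to perturbed and uncertain systems. They note that $q$ trades computation against performance, but do not quantify the effect on the closed-loop sampling rate.

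Related work addresses other comparisons. Periodic and event-based sampling are compared in [5] for scalar stochastic systems, in [6] through error bounds and minimum inter-sampling times, and in [7] at equal $H_\infty$ performance. The closest metric to ours is that of [8, 9], where the smallest average inter-sample time of a given unperturbed linear loop is computed and optimized through finite abstractions. To our knowledge, no earlier work bounds the rate achievable by all schemes with $q$ regions.

We prove such bounds for linear plants with additive disturbances, under Lebesgue sampling with a small threshold. The answer depends on the order $n$ and on the shape of the disturbance set. It is uniform in the time constants, the damping and the number of disturbance channels. In this setting, we:

- show that STC with unlimited regions loses at most a factor $3$ against ETC, and that this constant is optimal;
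- construct partitions that lose a factor $O(n^{1/q})$ for general convex disturbance sets, and $O(n^{1/(1+p+\dots+p^{q-1})})$ for products of $\ell_p$-balls with fixed $p\in(1,2]$;
- and construct plants on which no emulating scheme improves these orders.

These plants belong to the class of [1], so the lower bounds limit every refinement of that work. A bilinear example shows that the upper bounds cannot extend to the whole class.

Several tools are classical. Lemma 6.1 adapts the Hankel-operator comparison of peak and RMS gains [10, 11], and the filter of Section 7.1 uses the familiar device of widely separated poles. Lemma 6.2 adapts Stein's random translations [12] and ideas from Nikishin–Maurey factorization [13, 14]. Doubly exponential grids also arise in batched bandit problems [15].

## 2 Notation and Preliminaries

### 2.1 Notation

The Euclidean and $\ell_p$ norms are $|\cdot|$ and $\|\cdot\|_p$. We write $\hat f$ for a Laplace transform, $\|H\|_\infty=\sup_\omega|H(\mathrm i\omega)|$, and
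$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt,\qquad \sigma_q=1+p+\dots+p^{q-1}.$$
Thus $\sigma_q=q$ for $p=1$, and $\sigma_q=2^q-1$ for $p=2$.

### 2.2 Perturbed Event-Triggered Control Systems

Consider the sample-and-hold loop in $\mathbb R^n$
$$\dot\zeta(t)=A\zeta(t)+BKx_k+Ed(t),\qquad x_k=\zeta(t_k),\quad t\in[t_k,t_{k+1}),\tag{1}$$
with $t_0=0$. A disturbance $d$ is *admissible* if it is measurable and takes values in a given set $\Delta\subset\mathbb R^m$. Under Lebesgue sampling with threshold $\epsilon$, ETC samples as soon as $|\zeta(t)-x_k|=\epsilon$.

Following [1], the worst-case inter-sampling time of a state $x$ is
$$\tau(x)=\inf\Big\{t>0:\ \sup_d|\zeta(t;x,d)-x|\ge\epsilon\Big\},$$
where $\zeta(\cdot;x,d)$ starts at $x$ with the input held at $Kx$. The level sets of $\tau$ are the *isochronous manifolds*.

### 2.3 Self-Triggered Control and Sampling Rates

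An *STC scheme* is any rule that uses the samples obtained so far to choose $h_k=t_{k+1}-t_k$, subject to the emulation condition
$$0<h_k\le\tau(x_k).\tag{2}$$
It needs to be defined only on histories that can occur. It *uses $q$ times* if all $h_k$ lie in a predefined set of $q$ numbers. That set may depend on the system and on $\epsilon$.

Let $\mathcal N(T)$ be the number of samples in $[0,T]$. The *rate* of a sampling rule is
$$\sup_{d\text{ admissible}}\ \limsup_{T\to\infty}\mathcal N(T)/T.$$
We denote the rate of ETC by $R_{\rm ETC}(\epsilon)$. The infimum of the rates of STC schemes that use $q$ times is $R_q(\epsilon)$, and the infimum over all STC schemes is $R_\infty(\epsilon)$.

## 3 Problem Statement

**Assumption 1.** Except in Section 7.4, the loop has the form (1), and:

1. $A_c=A+BK$ is Hurwitz.
2. $\Delta$ is compact and convex, $0\in\Delta$, and $E\Delta\ne\{0\}$.
3. $\zeta(0)=0$.

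**Problem Statement.** For $q\in\{1,2,\dots,\infty\}$, determine how large the losses
$$\underline P_q=\liminf_{\epsilon\to0}\frac{R_q(\epsilon)}{R_{\rm ETC}(\epsilon)},\qquad \overline P_q=\limsup_{\epsilon\to0}\frac{R_q(\epsilon)}{R_{\rm ETC}(\epsilon)}$$
can be for a system of order $n$.

**Remark 1.** Each rule is measured against its own worst disturbance. A signal-by-signal ratio would be infinite: for $d=0$, ETC never samples again, while STC must keep sampling.

**Remark 2.** By scaling, letting $\epsilon\to0$ is equivalent to fixing the threshold and dilating $\Delta$. The case $q=1$ is periodic sampling.

## 4 Overview of [1]

Given times $\tau_1,\dots,\tau_q$, the method of [1] constructs regions $\mathcal R_i$ on which $\tau_i\le\tau(x)$. It abstracts the plant by a differential inclusion, homogenizes it, and bounds the triggering function by a first-order comparison system. Level sets of this bound inner-approximate the isochronous manifolds and delimit the regions. The numerical example of [1] uses 434 geometrically spaced times.

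Whenever its regions cover the states that occur, the result is an STC scheme that uses $q$ times. Better approximations can therefore lower its rate at most to $R_q$. Adding regions can lower it at most to $R_\infty$.

## 5 Sampling Rates for Small Thresholds

### 5.1 Reduction to the Continuous Closed Loop

Let $z$ solve $\dot z=A_cz+Ed$ with $z(0)=0$, and define
$$\nu(x)=\max_{\delta\in\Delta}|A_cx+E\delta|,\qquad D=\tfrac12\operatorname{diam}(E\Delta),\qquad\Lambda=\sup_d\langle|\dot z|\rangle.$$
Thus $\nu(x)$ is the largest possible speed at $x$, and $\Lambda$ is the largest sustainable average speed. The definitions give
$$\nu(x)\ge D,\qquad|A_cx|\le\nu(x)\le|A_cx|+2D,\qquad|\dot z|\le\nu(z)\le|\dot z|+2D.\tag{3}$$

The transfer matrix from $d$ to $\dot z$ is $G(s)=s(sI-A_c)^{-1}E$. Its steady-state response to a periodic signal is
$$(\mathcal Gd)(t)=Ed(t)+\int_0^\infty g(s)d(t-s)\,ds,\qquad g(s)=A_ce^{A_cs}E.$$

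**Lemma 5.1.** For all sufficiently small $\epsilon$,
$$|\epsilon/\tau(x)-\nu(x)|\le\|A\|\epsilon\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$
Moreover, there is a constant $\kappa$, depending only on the system, with the following property. If the measurement error has norm at most $\epsilon$ up to time $t\in[t_k,t_{k+1})$, then
$$|x_k-z(t)|\le\kappa\epsilon,\qquad|\dot\zeta(t)-\dot z(t)|\le\kappa\epsilon,\qquad|\epsilon/\tau(x_k)-\nu(z(t))|\le\kappa\epsilon.\tag{5}$$

**Lemma 5.2.** The number $\Lambda$ is the supremum of $\langle|\mathcal Gd|\rangle$ over periodic admissible $d$. Furthermore, $\Lambda\ge D$ and $\lim_{\epsilon\to0}\epsilon R_{\rm ETC}(\epsilon)=\Lambda$.

Both lemmas are proved in the Appendix.

For an STC scheme with $t_k\to\infty$, put $h(t)=h_k$ on $[t_k,t_{k+1})$. The quantities $\mathcal N(T)$ and $\int_0^Tdt/h$ differ by at most one. Together with (2) and (5), this gives
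$$\epsilon\cdot\text{rate}=\sup_d\langle\epsilon/h\rangle,\qquad\epsilon/h(t)\ge\nu(z(t))-\kappa\epsilon.\tag{6}$$
Schemes whose samples can accumulate have infinite rate and can be ignored. In words, ETC pays for the actual speed of the state, and STC pays for the largest possible speed.

### 5.2 STC with Exact Isochronous Manifolds

**Theorem 5.3.** Under Assumption 1,
$$1\le\underline P_\infty=\overline P_\infty=\frac{\sup_d\langle\nu(z)\rangle}{\Lambda}\le3.$$
The constant $3$ cannot be lowered, even for $n=2$ and $\Delta=[-1,1]$.

The proof is in the Appendix. Since $R_q\ge R_\infty$, we also have $\underline P_q\ge1$ for every $q$.

## 6 Region-Based STC with Few Regions

With finitely many times, the possible speed must be rounded up to one of $q$ levels. The highest level has to cover the peak speed. The cost of each level depends on how often the previous one is exceeded.

### 6.1 Peaks and Tails of the Speed

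**Lemma 6.1.** Under Assumption 1, $|A_cz(t)|\le2\pi n\Lambda$ for all admissible $d$ and all $t$.

**Lemma 6.2.** Let Assumption 1 hold, and let $\Delta$ be a Cartesian product of unit $\ell_p$-balls of any dimensions, with $1\le p\le2$. Then, for all admissible $d$ and all $\lambda>0$,
$$\langle\mathbf 1\{|\dot z|>\lambda\}\rangle\le(60\Lambda/\lambda)^p.$$

The proofs are in the Appendix. Since linear maps can be absorbed in $E$, the case $p=2$ covers boxes, zonotopes and ellipsoids centred at the origin.

Markov's inequality alone gives the tail $\Lambda/\lambda$. The improvement comes from superposition. If one disturbance caused frequent bursts of speed, a normalized sum of randomly shifted copies would sustain an average speed above $\Lambda$.

### 6.2 State-Space Partitioning

For levels $0=s_0<s_1\le\dots\le s_q$, define
$$w(x)=|A_cx|+3\Lambda,\qquad\mathcal R_i=\{x:\ s_{i-1}<w(x)\le s_i\},\qquad\tau_i=\epsilon/s_i.\tag{7}$$
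These regions are concentric ellipsoidal shells. We number them outwards, opposite to [1].

**Theorem 6.3.** Let Assumption 1 hold and let $1\le q<\infty$.

1. Scheme (7) with $s_i=10\Lambda n^{i/q}$ gives $\overline P_q\le11\,n^{1/q}$.
2. Suppose $\Delta$ is a product of unit $\ell_p$-balls with $1<p\le2$. Scheme (7) with $s_i=60\Lambda\,2^in^{\sigma_i/\sigma_q}$ gives
$$\overline P_q\le C_p\,n^{1/\sigma_q},\qquad C_p=\frac{360}{1-2^{1-p}}.$$

The proof is in the Appendix.

### 6.3 Limits of Region-Based STC

Fix $N\ge1$ and $p\in[1,2]$. The following two properties make a system hard for every scheme.

- **(Peak)** Some admissible $d$ gives $\nu(z(t))\ge N$ at some time $t$.
- **(Bursts)** For each $\lambda\in[1,N^{1/p}]$, some admissible $d$ gives $\langle\mathbf 1\{\nu(z)\ge\lambda\}\rangle\ge\lambda^{-p}/7$.

**Lemma 6.4.** Suppose Assumption 1 and both properties hold, and let $\epsilon$ be sufficiently small. Consider any STC scheme with times $\epsilon/s_1>\dots>\epsilon/s_q$ and rate $r/\epsilon$. Put $u_i=1+s_i$ and $\beta=1+7r$. Then
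$$u_1\le\beta,\qquad u_q>N,\qquad u_{i+1}\le\beta u_i^p\ \text{ whenever }u_i^p\le N.\tag{8}$$
Consequently, $\beta^{\sigma_q}>N$.

Section 7 constructs systems with both properties, order $O(N)$ and $\Lambda=O(1)$. They give the main result.

**Theorem 6.5.** For every $n\ge1$ and $p\in[1,2]$, there is a system of order $n$ satisfying Assumption 1, with $\Delta$ a unit $\ell_p$-ball, such that
$$\underline P_q\ge\frac{n^{1/\sigma_q}}{5000}\qquad\text{for all }1\le q<\infty.$$
One can take $A=0$ and $B=I$. For $p=2$, one can also take $\Delta=[-1,1]$.

Both statements are proved in the Appendix. We have not optimized the constants. Theorems 6.3 and 6.5 give the following exact orders for the largest loss.

| Disturbance set | $q=1$ | $q=2$ | $q=3$ | General $q$ |
|---|---|---|---|---|
| Interval, box, ellipsoid | $n$ | $n^{1/3}$ | $n^{1/7}$ | $n^{1/(2^q-1)}$ |
| $\ell_p$-ball, $1<p<2$ | $n$ | $n^{1/(1+p)}$ | $n^{1/(1+p+p^2)}$ | $n^{(p-1)/(p^q-1)}$ |
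| $\ell_1$-ball, general convex set | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/q}$ |

**Corollary 6.6.** Take either class of Theorem 6.3, and fix $P$ larger than its constant ($11$ or $C_p$). Let $q^\star(n)$ be the least $q$ such that $\overline P_q\le P$ for every system of order $n$ in the class. As $n\to\infty$, we have $q^\star(n)=\Theta(\ln n)$ in the first class, and $q^\star(n)=\log_p\ln n+O(1)$ in the second.

*Proof.* Let $C$ be the constant, and take $p=1$ for the first class. The condition $\sigma_q\ge\ln n/\ln(P/C)$ is sufficient, and $\sigma_q\ge\ln n/\ln(5000P)$ is necessary. ∎

**Remark 3.** Geometrically spaced times cannot achieve the doubly logarithmic count. Consider the scalar-disturbance system of Section 7.2, where a bounded loss means a bounded $\beta$. Let $N\ge16\beta^2$, and let $i$ be the first index with $s_i\ge1$. Then (8) gives $u_i\le4\beta$ and $u_{i+1}\le16\beta^3$. The common ratio is thus at most $16\beta^3$, and $s_q>N-1$ forces $q=\Omega(\ln N)$.

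## 7 Extremal Examples

We specify the examples through their transfer matrices.

**Lemma 7.1.** Let $H$ be a stable, proper, real-rational matrix with $H(0)=0$ and no zero row. Suppose row $j$ has a common Hurwitz denominator of degree $n_j$, with $\sum_jn_j\le n$. Let $\Delta$ be a unit $\ell_p$-ball and let $\eta>0$. Then there is a system of order $n$ satisfying Assumption 1, with $A=0$ and $B=I$, such that:

- the leading coordinates of $\dot z$ are the response of $H$ to $d$;
- the leading coordinates of $A_cz$ are the response of $H-H(\infty)$;
- the remaining part of $\dot z$ always has norm at most $\eta$.

*Proof.* Each row of $H(s)/s$ is strictly proper with the same denominator. Realize it in observer canonical form, so that its output is a state coordinate. Stack these realizations, pad with stable undisturbed states, and list the outputs first. Multiply all other coordinates by a sufficiently small factor. This defines $A_c$ and $E$, and we set $K=A_c$. The second item follows from $A_cz=\dot z-Ed$ and $E=G(\infty)$. ∎

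In Sections 7.1–7.3, $N$ is a power of two and $\eta=1/4$.

### 7.1 A High Peak

For $L>1$, consider the filter of order $2N$
$$H_{\rm peak}(s)=\sum_{k=1}^{2N}(-1)^k\frac{s}{s+L^k}.$$
It vanishes at $0$ and at $\infty$. Pairing consecutive terms gives, for $\omega>0$,
$$|H_{\rm peak}(\mathrm i\omega)|\le\int_0^\infty\Big|\frac{\partial}{\partial a}\frac{\mathrm i\omega}{\mathrm i\omega+a}\Big|\,da=\frac\pi2.$$

The step response is $y(t)=\sum_k(-1)^ke^{-L^kt}$. As $L\to\infty$, its values at $t=L^{-j-1/2}$, $j=0,\dots,2N$, tend alternately to $0$ and $-1$. Fix $L$ so large that $\int_0^1|\dot y|>N$. The input $\operatorname{sign}\dot y(1-t)$ on $[0,1]$ then produces an output above $N$ at time $1$. Using this filter as a row in Lemma 7.1 gives (Peak), by (3).

### 7.2 Bursts from a Scalar Disturbance

The Rudin–Shapiro signs $c_k\in\{\pm1\}$ satisfy $|\sum_{k=1}^Mc_ke^{\mathrm ikt}|\le\sqrt{2M}$ for all $t$ and every power of two $M$ [16]. Put $\gamma=1/(8N^2)$ and
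$$J(s)=\sum_{k=1}^Nc_k\frac{2\gamma s}{s^2+2\gamma s+k^2}.$$
At $s=\mathrm i\omega$, $\omega\ge0$, the $k$th fraction has modulus at most $\min\{1,2\gamma/|\omega-k|\}$. It equals $1$ at $\omega=k$. Hence
$$\|J\|_\infty\le1+4\gamma N\le\tfrac32,\qquad\sum_{k=1}^N|J(\mathrm ik)-c_k|\le2\gamma N^2=\tfrac14.$$

Apply Lemma 7.1 to $H=(H_{\rm peak},6J)^\top$ and $\Delta=[-1,1]$. Any order $n\ge4N$ is allowed. Parseval's identity gives $\Lambda\le\pi/2+9+\eta<11$.

For a power of two $M\le N$, the disturbance
$$d(t)=\frac1{\sqrt{2M}}\sum_{k=1}^Mc_k\cos kt$$
is admissible. The filter removes the signs. When $t$ is within $1/M$ of $2\pi\mathbb Z$, the steady-state response of $6J$ is at least
$$\frac6{\sqrt{2M}}\Big(M\cos1-\frac14\Big)\ge\frac6{4\sqrt2}\sqrt M>\sqrt M.$$
Thus $\nu(z)\ge|\dot z|\ge\sqrt M$ on a long-run fraction of time of at least $1/(\pi M)$. Choosing $\lambda^2\le M<2\lambda^2$ proves (Bursts) with $p=2$.

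### 7.3 Bursts from an $\ell_p$-Ball

The Fejér kernel
$$F_M(t)=\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e^{2\pi\mathrm ikt}=\frac1M\Big(\frac{\sin\pi Mt}{\sin\pi t}\Big)^2$$
is nonnegative, has period $1$ and has mean $1$. It is at least $4M/\pi^2$ for $|t|\le1/(2M)$.

For each $M\in\{1,2,4,\dots,N\}$, introduce disturbance channels $d_{M,j}$, $0\le j<M$. Let $\Delta$ be the unit $\ell_p$-ball in all $2N-1$ channels together. Define one output $y_M$ for each $M$ by
$$\hat y_M(s)=14M^{1/p-1}\sum_{j=0}^{M-1}\big(\hat f_{M,j}(s)-\hat f_{M,j}(0)\big)\hat d_{M,j}(s),\qquad f_{M,j}(t)=e^{-t}F_M(t-j/M).$$
This row has denominator $\prod_{|k|<M}(s+1-2\pi\mathrm ik)$, of degree $2M-1$. Add the row $H_{\rm peak}$, driven by $d_{1,0}$, and apply Lemma 7.1. Any order $n\ge6N$ is allowed.

To bound $\Lambda$, note that $\int_0^\infty f_{M,j}\le(1-e^{-1})^{-1}<2$. For periodic $d$, Young's and Hölder's inequalities give
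$$\langle|y_M|^p\rangle^{1/p}\le56M^{1/p-1}\sum_j\langle|d_{M,j}|^p\rangle^{1/p}\le56\Big(\sum_j\langle|d_{M,j}|^p\rangle\Big)^{1/p}.$$
Sum the $p$th powers over $M$. Since $p\le2$, the vector $y=(y_M)_M$ satisfies $\langle|y|\rangle\le\langle\|y\|_p^p\rangle^{1/p}\le56$. Therefore $\Lambda\le56+\pi/2+\eta<58$.

To produce bursts, fix $M$. On $[l/M,(l+1)/M)$, set $d_{M,j}=1$ for $j\equiv-l\pmod M$, and set all other channels to zero. For $t\ge1$, the coordinate of $A_cz(t)$ corresponding to $y_M$ is
$$14M^{1/p-1}\int_0^te^{-(t-u)}F_M\Big(t-u+\frac{\lfloor Mu\rfloor}M\Big)du\ \ge\ \frac{14}eM^{1/p}\int_0^{1/M}F_M(t-v)\,dv,$$
where we kept only $u\in[t-1,t]$. If $t\bmod1\in[0,1/M]$, the last integral is at least $2/\pi^2$. As $28>e\pi^2$, we obtain $\nu(z)\ge M^{1/p}$ on a fraction of time of at least $1/M$. Choosing $\lambda^p\le M<2\lambda^p$ proves (Bursts).

### 7.4 Multiplicative Uncertainty

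The upper bounds fail for general systems of [1], already in dimension one. For $b>0$, consider
$$\dot\zeta=-x_k+b(1-\zeta)d,\qquad d\in[0,1],\qquad\zeta(0)=0.$$
For $\epsilon\le1/2$, the state stays below $1$, so $\dot\zeta\ge-1$. Hence $\int_0^T|\dot\zeta|\le\int_0^T(\dot\zeta+2)\le1+2T$, and $R_{\rm ETC}\le2/\epsilon$.

For $d=0$ the state remains at the origin, where $\tau(0)=-\ln(1-\epsilon)/b$. Thus $R_\infty\ge1/\tau(0)$ and $\underline P_\infty\ge b/2$, which is unbounded in $b$.

## 8 Conclusions

For linear plants with additive disturbances and small Lebesgue thresholds, we have determined the worst-case trade-off between the number of regions and the sampling rate, up to constants. Exact isochronous manifolds leave a loss of up to $3$ against ETC. Under boxes and ellipsoids, $\log_2\ln n+O(1)$ shells already keep the loss bounded, and no choice of regions, times or memory reduces that count by more than an additive constant. The optimal constants for finite $q$, fixed thresholds and other triggering functions are not covered here.

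## Appendix

**Proof of Lemma 5.1.** With the input held at $Kx$, we have $\dot\zeta=A_cx+Ed+A(\zeta-x)$. Let $\|A\|\epsilon<D$. While $|\zeta-x|\le\epsilon$, the speed is at most $\nu(x)+\|A\|\epsilon$. For a constant disturbance $\delta$ attaining $\nu(x)$, the velocity component along $A_cx+E\delta$ is at least $\nu(x)-\|A\|\epsilon>0$. Therefore
$$\frac\epsilon{\nu(x)+\|A\|\epsilon}\le\tau(x)\le\frac\epsilon{\nu(x)-\|A\|\epsilon},$$
which is (4).

Next, $\frac d{dt}(\zeta-z)=A_c(\zeta-z)+BK(x_k-\zeta)$. Since $A_c$ is Hurwitz, this gives the first two bounds in (5). The third follows from (4), because $\nu$ is Lipschitz. ∎

**Proof of Lemma 5.2.** *Periodic signals.* For periodic $d$, we have $\dot z-\mathcal Gd\to0$, so $\langle|\mathcal Gd|\rangle\le\Lambda$. For arbitrary admissible $d$, let $d_T$ be the periodic extension of $d|_{[0,T)}$. Then
$$|\dot z(t)-\mathcal Gd_T(t)|\le\max_{\delta\in\Delta}|\delta|\int_t^\infty\|g(s)\|\,ds,\qquad0\le t<T.\tag{9}$$
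The right-hand side is independent of $T$ and decays exponentially. Hence periodic signals approach $\Lambda$. So do continuous periodic signals, because mollification preserves admissibility and $\mathcal G$ is bounded on periodic $L_1$.

*The bound $\Lambda\ge D$.* Choose $\delta_1,\delta_2\in\Delta$ with $|E(\delta_1-\delta_2)|=2D$, and let $d$ alternate between them for equal durations. Since $\int_0^\infty g=-E$, the convolution term in $\mathcal Gd$ tends uniformly to $-E(\delta_1+\delta_2)/2$ as the period shrinks. Thus $|\mathcal Gd|\to D$.

*The ETC rate.* Each completed inter-event interval contains a displacement of length $\epsilon$. By (5),
$$\epsilon(\mathcal N(T)-1)\le\int_0^T|\dot z|\,dt+\kappa\epsilon T,$$
so $\epsilon R_{\rm ETC}\le\Lambda+\kappa\epsilon$.

Conversely, fix a continuous periodic admissible $d$ and $\eta>0$. Since $\dot z$ is uniformly continuous, there is $\theta>0$ such that it varies by at most $\eta$ on intervals of length $\theta$. If $t\in[a,b]$ and $0<b-a\le\theta$, then
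$$|\dot z(t)|\le\frac{|\zeta(b)-\zeta(a)|}{b-a}+\eta+\kappa\epsilon.$$
Let $I=[t_k,t_{k+1})\cap[0,T]$. If $|I|\le\theta$, apply this inequality to the closure of $I$, where the displacement is at most $\epsilon$. Otherwise, each $t\in I$ lies in a subinterval of length $\theta$, with displacement at most $2\epsilon$. Integrating and summing over $k$ gives
$$\int_0^T|\dot z|\,dt\le\epsilon\mathcal N(T)+(2\epsilon/\theta+\eta+\kappa\epsilon)T.$$
Divide by $T$, and let $T\to\infty$, $\epsilon\to0$ and $\eta\to0$, in this order. Taking the supremum over $d$ completes the proof. ∎

**Proof of Theorem 5.3.** By (6), every scheme has $\epsilon/h\ge\nu(z)-\kappa\epsilon$. By (5), the scheme $h_k=\tau(x_k)$ has $\epsilon/h\le\nu(z)+\kappa\epsilon$. Hence $\epsilon R_\infty\to\sup_d\langle\nu(z)\rangle$. By (3) and Lemma 5.2, this limit lies between $\Lambda$ and $\Lambda+2D\le3\Lambda$.

For sharpness, apply Lemma 7.1 with $n=2$, $\Delta=[-1,1]$ and
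$$H(s)=\frac s{s+a}\cdot\frac{as-1}{as+1},\qquad a>0.$$
Since $\|H\|_\infty\le1$, we have $\Lambda\le1+\eta$. The first entry of $E$ is $H(\infty)=1$, so $\nu(x)\ge|(A_cx)_1|+1$.

Take $d(t)=\operatorname{sign}\sin t$. As $a\to0$, $H(\mathrm ik)\to-1$ for each integer $k\ne0$. By dominated convergence, the steady-state response of $H-1$ tends to $-2d$ in mean square. Thus $\langle\nu(z)\rangle\ge3-o(1)$. Let $a$ and $\eta$ tend to zero. ∎

**Proof of Lemma 6.1.** Fix a unit vector $c$ and $\delta\in\Delta$. Put $f(t)=c^\top g(t)\delta$ and $H(s)=c^\top G(s)\delta$. The admissible signal $\delta\,\mathbf 1\{\cos\omega t\ge0\}$ has Fourier coefficient $\delta/\pi$ at frequency $\omega>0$. A Fourier coefficient is bounded by the mean absolute value, so $\|H\|_\infty\le\pi\Lambda$.

The Hankel operator on $L_2(0,\infty)$ with kernel $f(t+s)$ maps past inputs of $H$ to future outputs. Its norm is therefore at most $\pi\Lambda$.

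Let $\chi$ be the characteristic polynomial of $A_c$. The real solutions of $\chi(d/dt)y=0$ form an $n$-dimensional subspace of $L_2(0,\infty)$. Let $v=(v_1,\dots,v_n)^\top$ be an orthonormal basis. The kernel $f(t+s)$ belongs to this space in each variable. Thus $f(t+s)=v(t)^\top Qv(s)$, where $Q$ represents the Hankel operator and $\|Q\|\le\pi\Lambda$. In particular,
$$|f(2t)|\le\pi\Lambda|v(t)|^2.$$
The right-hand side does not depend on $c$ or $\delta$. Consequently,
$$|A_cz(t)|\le\int_0^\infty\max_{\delta\in\Delta}|g(s)\delta|\,ds\le2\pi\Lambda\int_0^\infty|v(s)|^2ds=2\pi n\Lambda.\qquad∎$$

**Proof of Lemma 6.2.** It suffices to prove the bound for $\mathcal Gd$ with $d$ periodic. The general case then follows from (9), by using any level $\lambda'<\lambda$ for $d_T$ and letting $T\to\infty$, then $\lambda'\to\lambda$.

Fix a period $T$. Let $\theta_l$ be uniform on $\mathbb R/T\mathbb Z$ and let $r_l$ be uniform signs, all independent. A *random signal* is a process
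$$Z(t)=\Psi(\theta_1+t,\dots,\theta_k+t,r_1,\dots,r_k),$$
with $k$ arbitrary and $\Psi$ bounded, Borel and $\mathbb R^m$-valued. The laws of $Z(t)$ and $\mathcal GZ(t)$ do not depend on $t$, so we omit $t$ inside expectations. If $Z$ takes values in $L\Delta$, averaging over a period gives $\mathbb E|\mathcal GZ|\le L\Lambda$.

For fixed Euclidean vectors $y_l$, expanding the fourth power and then applying Hölder's inequality gives
$$\mathbb E\Big|\sum_lr_ly_l\Big|^4\le3\Big(\sum_l|y_l|^2\Big)^2,\qquad\mathbb E\Big|\sum_lr_ly_l\Big|\ge\Big(\frac13\sum_l|y_l|^2\Big)^{1/2}.\tag{10}$$

Write $Z_j$ for the block corresponding to the $j$th factor of $\Delta$, and put $[Z]=\max_j(\mathbb E\|Z_j\|_p^4)^{1/4}$. Let $\Gamma$ be the least constant such that $\mathbb E|\mathcal GZ|\le\Gamma[Z]$ for all random signals. It is finite because $g$ is integrable.

*Step 1: $\Gamma\le14\Lambda$.* Suppose $[Z]\le1$, and define $Y_j=Z_j\mathbf 1\{\|Z_j\|_p>7\}$. Then $Z-Y$ takes values in $7\Delta$. With $k=7^4$, Markov's inequality gives $\Pr(Y_j\ne0)\le1/k$.

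Take independent copies $Y^1,\dots,Y^k$ and new signs, and form the random signal $S=\sum_lr_lY^l$. If $b_j$ counts the indices $l$ with $Y^l_j\ne0$, then
$$\|S_j\|_p^4\le b_j^3\sum_l\|Y_j^l\|_p^4.$$
On the event $Y_j^l\ne0$, we have $b_j=1+b'$, where $b'$ counts the other copies. It is independent of $Y^l$ and binomial with mean at most $1$. Its first three moments are at most $1$, $2$ and $5$, so $\mathbb E(1+b')^3\le15$. Hence $[S]\le(15k)^{1/4}\le14$.

On the other hand, (10) and the Cauchy–Schwarz inequality give $\mathbb E|\mathcal GS|\ge\sqrt{k/3}\,\mathbb E|\mathcal GY|$. Therefore
$$\mathbb E|\mathcal GY|\le\frac{14\sqrt3}{49}\Gamma\le\frac\Gamma2.$$
It follows that $\mathbb E|\mathcal GZ|\le7\Lambda+\Gamma/2$. Taking the supremum over $Z$ proves the claim.

*Step 2: random translations.* Let $d$ be admissible, Borel and $T$-periodic, and set $Z(t)=\sum_{l=1}^kr_ld(t+\theta_l)$, with $k$ to be chosen. For vectors $x^l$ in a unit $\ell_p$-ball, Minkowski's inequality, (10) and $p\le2$ give
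$$\Big(\mathbb E\Big\|\sum_lr_lx^l\Big\|_p^4\Big)^{p/4}\le3^{p/4}\sum_a\Big(\sum_l|x_a^l|^2\Big)^{p/2}\le3^{p/4}k.$$
Thus $[Z]\le3^{1/4}k^{1/p}$. By Jensen's inequality in the signs and Step 1,
$$\mathbb E\max_l|\mathcal Gd(\theta_l)|\le\mathbb E|\mathcal GZ|\le14\cdot3^{1/4}\Lambda k^{1/p}.$$
Suppose $|\mathcal Gd|>\lambda$ on a fraction $\alpha>0$ of the period. Choose $k=\lceil1/\alpha\rceil\le2/\alpha$. The left-hand side is then at least $(1-e^{-1})\lambda$, so
$$\lambda\alpha^{1/p}\le\frac{28\cdot3^{1/4}}{1-e^{-1}}\Lambda<60\Lambda.\qquad∎$$

**Proof of Theorem 6.3.** Let $\epsilon$ be small. By (3), (4) and $D\le\Lambda$, we have $\epsilon/\tau(x)\le w(x)$. Hence (2) holds on every region.

If the scheme has been defined up to $t_k$, then (5) and Lemma 6.1 give
$$w(x_k)\le(2\pi n+3)\Lambda+\|A_c\|\kappa\epsilon\le10n\Lambda\le s_q.$$
By induction, every sample lies in a region. Moreover, (3) and (5) give
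$$w(x_k)\le|\dot z(t)|+6\Lambda,\qquad t\in[t_k,t_{k+1}).\tag{11}$$

For item 1, put $\rho=n^{1/q}$. The selected level is at most $\rho\max\{10\Lambda,w(x_k)\}$. Thus $\epsilon/h\le\rho(10\Lambda+|\dot z|)$, and $\langle\epsilon/h\rangle\le11\rho\Lambda$.

For item 2, put $\rho=n^{1/\sigma_q}$ and $W=120\Lambda$, so that $s_i=W2^{i-1}\rho^{\sigma_i}$. For $i\ge1$, level $s_{i+1}$ is used only when $w(x_k)>s_i$. By (11), this requires $|\dot z|>s_i/2$. Lemma 6.2 bounds the corresponding fraction of time by $(W/s_i)^p$. Since $\sigma_{i+1}=1+p\sigma_i$,
$$\langle\epsilon/h\rangle\le s_1+\sum_{i=1}^{q-1}s_{i+1}(W/s_i)^p\le W\rho\Big(1+2\sum_{j\ge0}2^{-(p-1)j}\Big)\le C_p\rho\Lambda.$$
In both cases, (6) and Lemma 5.2 give the result. ∎

**Proof of Lemma 6.4.** Let $\kappa\epsilon<1$. By (6), the level in use at time $t$ exceeds $\nu(z(t))-1$. Hence (Peak) gives $u_q>N$. The level is always at least $s_1$, so $s_1\le r$ and $u_1\le\beta$.

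Suppose $u_i^p\le N$, which implies $i<q$. Apply (Bursts) with $\lambda=u_i$. Whenever $\nu(z(t))\ge u_i$, the level in use exceeds $s_i$, and is therefore at least $s_{i+1}$. Thus $r\ge s_{i+1}u_i^{-p}/7$, and
$$u_{i+1}\le1+7ru_i^p\le\beta u_i^p.$$
This proves (8).

Finally, suppose $\beta^{\sigma_q}\le N$. Since $p\sigma_i\le\sigma_q$ for $i<q$, induction in (8) gives $u_i\le\beta^{\sigma_i}$ for every $i\le q$. This contradicts $u_q>N$. ∎

**Proof of Theorem 6.5.** For $n<6$, take any system satisfying Assumption 1 with $A=0$, $B=I$ and $\Delta=[-1,1]$, and use $\underline P_q\ge1$.

For $n\ge6$, let $N$ be the largest power of two with $6N\le n$, so that $N>n/12$. Take the system of Section 7.2 if $p=2$, and that of Section 7.3 otherwise. It has (Peak) and (Bursts), and $\Lambda<58$. Lemmas 5.2 and 6.4 give
$$N^{1/\sigma_q}\le1+7\cdot58\,\underline P_q\le407\,\underline P_q.$$
Since $N^{1/\sigma_q}\ge n^{1/\sigma_q}/12$ and $12\cdot407<5000$, the theorem follows. ∎
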